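\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Power-law subordinacy for block Jacobi matrices via optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We express the Weyl function of a real self-adjoint block Jacobi matrix through a linear quadratic regulator built from the solutions at a real energy, and deduce Jitomirskaya--Last inequalities for symplectic subspaces of solutions. If the off-diagonal blocks have bounded inverses and the channels without square summable solutions are planes at angles bounded below, the inequalities are sharp up to constants, with one length scale per channel. No hyperbolicity is needed. We also prove that the spectral measure is $\beta$-continuous wherever all normalized solutions satisfy $\|u\|_L\ge c\|v\|_L^\beta$. An example with unbounded $2\times2$ blocks shows that this is optimal, so the scalar exponent $2\beta/(1+\beta)$ fails for block matrices.
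\end{abstract}

\section{Introduction}
\subsection{Motivation}

Baranzini and Beschastnyi \cite{BB} regard a finite block Jacobi matrix as the cost of a discrete linear quadratic regulator (LQR). They read its index and determinant from the symplectic flow of the extremal equation. We ask the corresponding question for an infinite matrix: what does the flow at a real energy $E$ say about the spectral measure near $E$?

Let $J$ be the operator on $\ell^2(\mathbb N,\mathbb C^n)$ given by
\[
J=\begin{pmatrix}
S_1&R_1&&\\ R_1^t&S_2&R_2&\\ &R_2^t&S_3&\ddots\\ &&\ddots&\ddots
\end{pmatrix},
\]
with real $n\times n$ blocks and $S_k$ symmetric. Let $\delta$ embed $\mathbb C^n$ at the first site. The Weyl function $M$ and the spectral measure $\mu$ are defined by
\[
M(z)=\delta^*(J-z)^{-1}\delta,\qquad \tr M(z)=\int\frac{d\mu(t)}{t-z}.
\]
For real $L\ge2$ we use the truncated norms
\[
\|x\|_L^2=\sum_{k=1}^{\lfloor L\rfloor}|x_k|^2+(L-\lfloor L\rfloor)\,|x_{\lfloor L\rfloor+1}|^2 .
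\]

For $n=1$ the question is answered by subordinacy theory \cite{GP,KP} and its quantitative form, due to Jitomirskaya and Last \cite{JL}. Up to a universal factor, $|M(E+i\eps)|$ is the ratio of the norms of the Neumann and Dirichlet solutions at one length $L(\eps)$. Call a measure \emph{$\alpha$-continuous} if it vanishes on sets of zero $\alpha$-dimensional Hausdorff measure. A consequence of \cite{JL}, used for instance for quasicrystals in \cite{DKL}, is that $\mu$ is $2\beta/(1+\beta)$-continuous on the set of energies where the normalized solutions satisfy
\begin{equation}\label{eq:beta}
\|u\|_L\ge c\,\|v\|_L^{\beta}\qquad\text{for all $u,v$ and all large $L$}.
\end{equation}

For $n\ge2$ the norms of the fundamental solutions see only the fastest growth, whereas $M$ may be governed by slower solutions. The upper and lower bounds for $\|M\|$ of Oliveira and Carvalho \cite{OC} and of Moszy\'nski and \'Swiderski \cite{MS} differ by a condition number. It is exponentially large in $L$ already for a free strip with one open and one closed channel. Wang, Xu and Zhou \cite{WXZ} attribute the problem of a full theory for finite-range operators to Jitomirskaya. For partially hyperbolic cocycles they bound the spectral measure by the growth in the centre bundle, and they prove absolute continuity when that growth is bounded. Criteria for the absolutely continuous multiplicity can be found in \cite{OC,BST}.

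We approach the problem through a second LQR, which unlike that of \cite{BB} is convex. Put $R_0=1$ and consider real sequences $(w_k)_{k\ge0}$ driven by controls $f_k\in\R^n$:
\begin{equation}\label{eq:system}
R_{k-1}^tw_{k-1}+(S_k-E)w_k+R_kw_{k+1}=f_k,\qquad k\ge1.
\end{equation}
Let $\X$ be the space of \emph{solutions}, that is, of trajectories with $f=0$. We identify $x\in\X$ with $(x_0,x_1)\in\R^{2n}$, write $|x|$ for its Euclidean norm, and call $x$ normalized if $|x|=1$. The Wronskian
\[
\sigma(x,y)=\langle x_k,R_ky_{k+1}\rangle-\langle y_k,R_kx_{k+1}\rangle=\langle\Omega x,y\rangle,
\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
does not depend on $k$ and is a symplectic form on $\X$. We write $C^\angle$ for the $\sigma$-orthogonal complement of $C$, and $\Pi=\{x_0=0\}$ for the Dirichlet solutions. For $\eps>0$ the \emph{value function} is
\begin{equation}\label{eq:value}
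V_\eps(x)=\inf\Big\{\sum_{k\ge1}\big(\eps|w_k|^2+\eps^{-1}|f_k|^2\big):\ w_0=x_0,\ w_1=x_1\Big\}.
\end{equation}
A trial trajectory in \eqref{eq:value} can be assembled from slow solutions alone, so the fast ones need not enter the estimates.

\subsection{Main results}

The following assumption is always in force.

\begin{ass}\label{ass}
All $R_k$ are invertible, and $J$ is essentially self-adjoint on finitely supported sequences.
\end{ass}

The second condition follows from the first if $\sum\|R_k\|^{-1}=\infty$ \cite[Theorem VII.2.9]{Ber}. Our starting point is an identity.

\begin{thm}\label{thm:value}
Let $M=M(E+i\eps)$ and $Y=\im M$. Then
\begin{equation}\label{eq:identity}
V_\eps(x)=|Y^{1/2}x_0|^2+|Y^{-1/2}(x_1+\re M\,x_0)|^2 .
\end{equation}
In particular, the matrix of $V_\eps|_\Pi$ is $Y^{-1}$.
\end{thm}

Let $C\ne0$ be a symplectic subspace of $\X$. For a positive definite form $Q$ on $C$ set
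\[
Q^\vee(x)=\sup_{y\in C\setminus0}\frac{\sigma(x,y)^2}{Q(y)} .
\]
In a Darboux basis $Q^\vee=\Omega Q^{-1}\Omega^t$, hence $Q^{\vee\vee}=Q$. Let $G_L$ be the form $\|\cdot\|_L^2$ on $C$ and, again in a Darboux basis, put
\[
D_L^2=\tfrac12\tr(G_L\Omega G_L\Omega^t).
\]
If $C$ is a plane, then $D_L^2=\det G_L$ and $G_L^\vee=G_L/D_L^2$. Finally, let $\pi_C$ be the projection onto $C$ along $C^\angle$, and put
\[
q_j(x)=|x_{2j-1}|^2+|x_{2j}|^2,\qquad
\theta_L^2=\max_{1\le j\le L/2+1}\ \sup_{x\in\X\setminus 0}\frac{q_j(\pi_Cx)}{q_j(x)} .
\]
Thus $1/\theta_L$ measures the smallest angle between $C$ and $C^\angle$ along the flow, and $\theta_L=1$ for $C=\X$.

\begin{thm}\label{thm:JL}
Let $E\in\R$, $\eps>0$ and $L\ge2$. If $C\ne\X$, assume that $\eps\|R_{\lfloor L\rfloor+1}^{-1}\|\le1$. Then
\begin{equation}\label{eq:JL}
\kappa^{-1}G_L\le V_\eps|_C\le\kappa\,G_L^\vee,\qquad \kappa=2\eps^{-1}\theta_L^2+2\eps D_L^2 .
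\end{equation}
In particular, if $C$ is a plane and $\eps D_L=1$, then
\[
\frac{\eps\|x\|_L^2}{4\theta_L^2}\le V_\eps(x)\le4\theta_L^2\,\eps\|x\|_L^2,\qquad x\in C .
\]
\end{thm}

For $n=1$ we have $V_\eps(1,0)/V_\eps(0,1)=|M|^2$, and we recover the Jitomirskaya--Last inequality with the length scale of \cite{KKL}. For $n\ge2$, the growth of the solutions outside $C$ does not appear in \eqref{eq:JL}.

Several subspaces can be combined. Call $C$ \emph{admissible} if either $C=\X$, or both $\sup_L\theta_L$ and $\sup_k\|R_k^{-1}\|$ are finite. Call it \emph{balanced} if $D_L^2G_L^\vee\le KG_L$ for some $K$ and all $L$; every plane is balanced. Let $\N\subset\X$ be the space of square summable solutions, which is isotropic. A \emph{centre} is a complement of $\N$ in $\N^\angle$. Every centre is symplectic.

\begin{thm}\label{thm:scales}
Suppose that a centre at $E$ is a direct sum $C=C_1\oplus\dots\oplus C_m$ of pairwise $\sigma$-orthogonal, admissible, balanced subspaces. Fix a complement $\mathcal U$ of $\N$ in $C^\angle$, and write $x=x^s+\sum x^i+x^u$ with $x^s\in\N$, $x^i\in C_i$, $x^u\in\mathcal U$. Let $L_i(\eps)$ be a solution of $\eps D_L=1$ for $C_i$. Then, for small $\eps$,
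\begin{equation}\label{eq:scales}
V_\eps(x)\asymp\eps|x^s|^2+\eps\sum_{i=1}^m\|x^i\|^2_{L_i(\eps)}+\eps^{-1}|x^u|^2 ,
\end{equation}
with constants independent of $x\in\X$ and of $\eps$.
\end{thm}

By Theorem~\ref{thm:value}, this determines the matrix $\im M(E+i\eps)$ up to constants in every direction. With a single channel we obtain an exact criterion, as in the scalar case.

\begin{cor}\label{cor:one}
Suppose that $E$ is not an eigenvalue and has an admissible centre of dimension two. Then $\Pi\cap\N^\angle$ is spanned by one solution $u$, and $\tr\im M(E+i\eps)\asymp\eps^{-1}\|u\|_{L(\eps)}^{-2}$. For $0<\alpha\le1$,
\[
\limsup_{\eps\to0}\frac{\mu(E-\eps,E+\eps)}{\eps^\alpha}=\infty
\iff\liminf_{L\to\infty}\frac{\|u\|_L^2}{D_L^\alpha}=0 .
\]
\end{cor}

The last two theorems say what \eqref{eq:beta} implies when no splitting is assumed.

\begin{thm}\label{thm:dim}
Let $0<\beta\le1$ and let $A\subset\R$ be a Borel set. If at every $E\in A$ the normalized solutions satisfy \eqref{eq:beta} for some $c=c(E)>0$, then $\mu|_A$ is $\beta$-continuous.

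More generally, this holds if $A$ contains no eigenvalue and, at every $E\in A$, \eqref{eq:beta} holds within some admissible centre. If these centres are planes, then $\mu|_A$ is $2\beta/(1+\beta)$-continuous.
\end{thm}

\begin{thm}\label{thm:sharp}
For every $\beta\in(0,1)$ there is a matrix $J$ with $n=2$, satisfying Assumption~\ref{ass}, such that \eqref{eq:beta} holds for all normalized solutions at every real energy, while $\mu$ is carried by a set of Hausdorff dimension $\beta$.
\end{thm}

Since $\beta<2\beta/(1+\beta)$, the dimension bound of \cite{JL} is false for $2\times2$ blocks, and the exponent $\beta$ in Theorem~\ref{thm:dim} cannot be raised.

\begin{remark}
The blocks in Theorem~\ref{thm:sharp} are unbounded. We do not know the best exponent for bounded blocks.
\end{remark}

In Section~\ref{sec:value} we prove Theorem~\ref{thm:value} and rewrite the LQR in terms of solutions. Section~\ref{sec:steer} contains the proofs of Theorems~\ref{thm:JL} and~\ref{thm:scales}, and Section~\ref{sec:dim} those of Corollary~\ref{cor:one} and Theorem~\ref{thm:dim}. Section~\ref{sec:ex} gives two applications and the construction for Theorem~\ref{thm:sharp}.

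\section{The Weyl function as a value function}\label{sec:value}

Turning a complex dissipative problem into a real minimization problem is a known device in the theory of composites \cite{CG}. In our setting the argument is short.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Put $z=E+i\eps$. Since $J$ is real, $\re M$ and $Y>0$ are real symmetric. If $w$ has finite cost, then $(w_k)_{k\ge1}$ lies in the domain of $J$ by Assumption~\ref{ass}, and \eqref{eq:system} reads
\[
(J-z)w=g-\delta x_0,\qquad g=f-i\eps w .
\]
The cost equals $\|g\|^2/\eps$. With $B=\delta^*(J-z)^{-1}$ we get
\[
Bg=h:=x_1+Mx_0,\qquad BB^*=Y/\eps .
\]
The solution of $Bg=h$ of least norm is $g_*=\eps B^*Y^{-1}h$, and $\|g_*\|^2/\eps=h^*Y^{-1}h$. This is the right side of \eqref{eq:identity}, which is therefore a lower bound for $V_\eps(x)$.

To see that it is attained, put
\[
w=(J-z)^{-1}(g_*-\delta x_0)=\eps|J-z|^{-2}\delta Y^{-1}h-(J-z)^{-1}\delta x_0 .
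\]
The imaginary part of $Y^{-1}h$ is $x_0$, so both terms have imaginary part $\eps|J-z|^{-2}\delta x_0$. Hence $w$ is real. It has $w_1=x_1$, and with $w_0=x_0$ its control satisfies $f-i\eps w=g_*$.
\end{proof}

The map $x\mapsto(Y^{1/2}x_0,\,Y^{-1/2}(x_1+\re M\,x_0))$ preserves $\sigma$. Consequently
\begin{equation}\label{eq:dual}
\sigma(x,y)^2\le V_\eps(x)V_\eps(y),\qquad x,y\in\X ,
\end{equation}
and every upper bound for $V_\eps$ yields a lower bound. Two upper bounds are immediate. Taking $w_k=0$ for $k\ge2$, or taking $f=0$, we find for $\eps\le1$
\begin{equation}\label{eq:trivial}
V_\eps(x)\le K\eps^{-1}|x|^2\quad(x\in\X),\qquad V_\eps(x)\le K\eps|x|^2\quad(x\in\N).
\end{equation}
Here and in the next two sections $K$ denotes constants independent of $\eps$, $L$ and $x$. Letting $\eps\to0$ in \eqref{eq:dual} confirms that $\N$ is isotropic.

Next we describe a trajectory as a solution that is changed every two sites.

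\begin{lemma}\label{lem:broken}
Let $\xi^0,\xi^1,\dots\in\X$, and put $w_k=\xi^j_k$ for $k\in\{2j,2j+1\}$. Every real sequence $w$ arises in this way exactly once. Its control is
\begin{equation}\label{eq:f}
f_{2j-1}=R_{2j-1}(\xi^j-\xi^{j-1})_{2j},\qquad f_{2j}=R_{2j-1}^t(\xi^{j-1}-\xi^j)_{2j-1},
\end{equation}
and for all $y\in\X$
\begin{equation}\label{eq:green}
\langle f_{2j-1},y_{2j-1}\rangle+\langle f_{2j},y_{2j}\rangle=\sigma(\xi^{j-1}-\xi^j,y).
\end{equation}
\end{lemma}

\begin{proof}
A solution is determined by its values at two consecutive sites, and these are arbitrary. To obtain \eqref{eq:f}, subtract from \eqref{eq:system} the equation for $\xi^{j-1}$ at $k=2j-1$, and that for $\xi^j$ at $k=2j$. Then \eqref{eq:green} is the definition of $\sigma$ with $k=2j-1$.
\end{proof}

\section{Steering inside a subspace of solutions}\label{sec:steer}

\begin{proof}[Proof of Theorem~\ref{thm:JL}]
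We steer $x\in C$ to zero without leaving $C$, imitating the minimum energy control given by the controllability Gramian. Write $N=\lfloor L\rfloor$ and $G_L(x,y)=\sum_kt_k\langle x_k,y_k\rangle$, where $t_k=1$ for $1\le k\le N$, $t_{N+1}=L-N$, and $t_k=0$ afterwards. Define $b\in C$ and $\xi^j\in C$ by
\[
G_L(b,y)=\sigma(x,y),\qquad \sigma(\xi^j,y)=\sum_{k>2j}t_k\langle b_k,y_k\rangle\qquad\text{for all }y\in C .
\]
Then $\xi^0=x$, and $\xi^j=0$ when $2j\ge L$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:b}
G_L^\vee(\xi^j)\le G_L(b)=G_L^\vee(x).
\end{equation}
Let $w$ and $f$ be as in Lemma~\ref{lem:broken}.

We first estimate the control. For every $y\in\X$, \eqref{eq:green} becomes
\begin{equation}\label{eq:pair}
\sum_{k=2j-1}^{2j}\langle f_k,y_k\rangle=\sigma(\xi^{j-1}-\xi^j,\pi_Cy)=\sum_{k=2j-1}^{2j}t_k\langle b_k,(\pi_Cy)_k\rangle .
\end{equation}
Choose the solution $y$ that coincides with $f$ at these two sites. We get
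\[
|f_{2j-1}|^2+|f_{2j}|^2\le\theta_L^2\big(t_{2j-1}|b_{2j-1}|^2+t_{2j}|b_{2j}|^2\big),
\]
and so $\|f\|^2\le\theta_L^2G_L^\vee(x)$.

We now estimate the state. Let $h_k$ be the matrix of the form $y\mapsto|y_k|^2$ in a Darboux basis of $C$. For $y\in C$,
\[
|y_k|^2\le G_L^\vee(y)\tr\big(h_k(G_L^\vee)^{-1}\big)=G_L^\vee(y)\tr(h_k\Omega G_L\Omega^t).
\]
Since $\sum_{k=1}^Nh_k\le G_L$, \eqref{eq:b} yields
\[
\sum_{k=1}^N|w_k|^2\le2D_L^2G_L^\vee(x).
\]
Moreover $w_k=0$ for $k\ge N+2$, and $w_{N+1}=0$ if $N$ is odd. If $N$ is even, \eqref{eq:f} gives $f_{N+2}=R_{N+1}^tw_{N+1}$. For $C=\X$, \eqref{eq:pair} shows that $f_k=t_kb_k$, so $f_{N+2}=0$ and $w_{N+1}=0$. For $C\ne\X$, the hypothesis on $\eps$ gives $\eps|w_{N+1}|^2\le\eps^{-1}\|f\|^2$.

Adding the three contributions we obtain $V_\eps(x)\le\kappa G_L^\vee(x)$. By \eqref{eq:dual}, for every $x\in\X$,
\begin{equation}\label{eq:lower}
V_\eps(x)\ge\sup_{y\in C\setminus0}\frac{\sigma(\pi_Cx,y)^2}{\kappa G_L^\vee(y)}=\kappa^{-1}G_L(\pi_Cx).
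\end{equation}
This proves \eqref{eq:JL}. The statement for planes follows from $G_L^\vee=G_L/D_L^2$ and $\theta_L\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scales}]
On $C_i$ we have $G_L\ge G_2>0$ and $\tr G_L\to\infty$. Hence the continuous function $D_L$ tends to infinity, and $L_i(\eps)$ exists for small $\eps$. At this length $\kappa\le K/\eps$ and $G_L^\vee\le K\eps^2G_L$, so
\[
V_\eps(x^i)\le K\eps\|x^i\|^2_{L_i(\eps)} .
\]
Together with \eqref{eq:trivial} and the triangle inequality for $V_\eps^{1/2}$, this gives the upper bound in \eqref{eq:scales}.

For the lower bound we treat each term separately. Since $\pi_{C_i}x=x^i$, \eqref{eq:lower} gives $\eps\|x^i\|^2_{L_i(\eps)}\le KV_\eps(x)$. The first bound in \eqref{eq:trivial} and \eqref{eq:dual} give $\eps|x|^2\le KV_\eps(x)$, which controls $\eps|x^s|^2$. Finally, $\sigma(x,y)=\sigma(x^u,y)$ for $y\in\N$. We have $\mathcal U\cap\N^\angle=0$, because $C^\angle\cap\N^\angle=\N$. The second bound in \eqref{eq:trivial} and \eqref{eq:dual} therefore give $\eps^{-1}|x^u|^2\le KV_\eps(x)$.
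\end{proof}

\section{Proof of the dimension estimates}\label{sec:dim}

We use two standard facts, valid for $0<\alpha\le1$; see \cite{DJLS,JL}. First, as $\eps\to0$,
\[
\mu(E-\eps,E+\eps)=O(\eps^\alpha)\iff\tr\im M(E+i\eps)=O(\eps^{\alpha-1}).
\]
Second, by the Rogers--Taylor theorem, the restriction of $\mu$ to the set of such $E$ is $\alpha$-continuous. Note also that if $E$ is not an eigenvalue, then $\Pi\cap\N=0$, and therefore
\begin{equation}\label{eq:onto}
\Pi+\N^\angle=\X .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Here $\dim\N^\angle=n+1$, so \eqref{eq:onto} shows that $\Pi\cap\N^\angle$ is a line $\R u$. Since $u\notin\N$, Theorem~\ref{thm:scales} gives $V_\eps(u)\asymp\eps\|u\|^2_{L(\eps)}$. By Theorem~\ref{thm:value}, it suffices to show that $V_\eps(u)\le KV_\eps(x)$ for all normalized $x\in\Pi$.

Write $x=tu+y$, with $y$ in a fixed complement of $\R u$ in $\Pi$. The map $y\mapsto y^u=x^u$ is injective on this complement, so $\eps^{-1}|y|^2\le KV_\eps(x)$ by \eqref{eq:scales}. Now \eqref{eq:trivial} gives
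\[
|y|^2V_\eps(u)\le KV_\eps(x),\qquad t^2V_\eps(u)\le2V_\eps(x)+2V_\eps(y)\le KV_\eps(x).
\]
As $t^2+|y|^2$ is bounded below, the claim follows. Finally, at $\eps=1/D_L$ we have $\eps^{1-\alpha}\tr\im M\asymp D_L^\alpha/\|u\|_L^2$, which gives the criterion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
If \eqref{eq:beta} holds on $\X$, then either all nonzero solutions are square summable or none is. Since $\N$ is isotropic, $\N=0$. So $E$ is not an eigenvalue and $\X$ is an admissible centre. It is thus enough to prove the second part.

By \eqref{eq:onto}, the map $x\mapsto x_0$ sends $\N\oplus C$ onto $\R^n$. Since $\langle Yx_0,x_0\rangle\le V_\eps(x)$, we get from \eqref{eq:trivial}
\[
\tr\im M(E+i\eps)\le K\big(\eps+\|V_\eps|_C\|\big).
\]
We may assume $C\ne0$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $G_L$. Then $\lambda_+$ is continuous in $L$ and tends to infinity, and $\lambda_-\ge c^2\lambda_+^\beta$. Also $D_L\le K\lambda_+$ and $\|G_L^\vee\|\le K/\lambda_-$. Choose $L$ with $\lambda_+=1/\eps$. Theorem~\ref{thm:JL} gives $\|V_\eps|_C\|\le K\eps^{\beta-1}$, as required.

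If $C$ is a plane, choose $L$ with $\eps D_L=1$ instead. Then $\eps^{-2}\asymp\lambda_-\lambda_+\ge c^2\lambda_+^{1+\beta}$, and
\[
\|V_\eps|_C\|\le K\eps\lambda_+\le K\eps^{\frac{2\beta}{1+\beta}-1}.\qedhere
\]
\end{proof}

\section{Applications and an example}\label{sec:ex}
\subsection{Comparison of flows and bounded solutions}

The first application needs no splitting. It says that the local sizes of the solutions determine the value function up to constants.

\begin{cor}
Let $J,J'$ be two block Jacobi matrices whose off-diagonal blocks have inverses of norm at most $r$. Let $\Psi$ be a symplectic isomorphism between their solution spaces at energies $E,E'$, such that $K^{-1}q_j\le q_j'\circ\Psi\le Kq_j$ for all $j$. Then, for $\eps\le1/r$,
\[
(9K)^{-1}V_\eps\le V'_\eps\circ\Psi\le9KV_\eps .
\]
\end{cor}

\begin{proof}
By \eqref{eq:green}, $|f_{2j-1}|^2+|f_{2j}|^2=q_j^\vee(\xi^j-\xi^{j-1})$, with the dual taken in $\X$. By \eqref{eq:f}, $|w_{2j}-\xi^{j-1}_{2j}|\le r|f_{2j-1}|$. So the cost in \eqref{eq:value} is within a factor $3$ of
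\[
\sum_{j\ge1}\big(\eps\,q_j(\xi^{j-1})+\eps^{-1}q_j^\vee(\xi^j-\xi^{j-1})\big).
\]
Under $\Psi$ this sum changes by a factor at most $K$.
\end{proof}

The second application is a counterpart of \cite[Theorem 1.1]{WXZ} that assumes neither hyperbolicity nor an underlying dynamical system.

\begin{cor}
Let $\sup_k(\|R_k\|+\|R_k^{-1}\|)<\infty$. If at every energy of a Borel set $A$ all solutions in $\N^\angle$ are bounded, then $\mu|_A$ has no singular continuous part.
\end{cor}

\begin{proof}
Take a centre $C$ with Darboux basis $u_i,v_i$. We have
\[
\pi_Cx=\sum_i\big(\sigma(x,v_i)u_i-\sigma(x,u_i)v_i\big),\qquad \sigma(x,y)^2\le\|R_{2j-1}\|^2q_j(x)q_j(y).
\]
As $u_i,v_i$ are bounded, $\theta_L$ is bounded and $q_j(x)\asymp|x|^2$ on $C$, uniformly in $j$. Remove the countably many eigenvalues from $A$ and apply Theorem~\ref{thm:dim} with $\beta=1$.
\end{proof}

\subsection{Building matrices from rotations}

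We turn to Theorem~\ref{thm:sharp}. As in the sparse examples of \cite{JL}, barriers will concentrate the spectral measure near resonances. In the scalar case a strong barrier makes one solution much larger than another. With two channels we can prevent this. Before the barrier we run the second channel for a very long time, coupled weakly to the first. This makes all solutions large, while the resonances of the first channel are hardly affected.

\begin{lemma}\label{lem:realize}
Let $c_k$, $k\ge0$, be real $n\times2n$ matrices with $c_0=(1,0)$, $c_1=(0,1)$, $c_k\Omega c_k^t=0$ and $c_{k+1}\Omega c_k^t$ invertible. There is a block Jacobi matrix with $R_k=(c_{k+1}\Omega c_k^t)^{-1}$ whose solutions at energy $E$ are
\[
x_k=c_ka_k,\qquad a_1=(x_0,x_1),\qquad a_{k+1}=(1+E\Omega c_k^tc_k)a_k\qquad(k\ge1).
\]
\end{lemma}

\begin{proof}
These sequences satisfy $x_{k-1}=c_{k-1}a_k$ and $x_{k+1}=c_{k+1}a_k+ER_k^{-1}x_k$. Hence
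\[
R_{k-1}^tx_{k-1}+R_kx_{k+1}=Fa_k+Ex_k,\qquad F=R_{k-1}^tc_{k-1}+R_kc_{k+1}.
\]
We have $F\Omega c_k^t=-1+1=0$, and the rows of $c_k$ span a Lagrangian subspace. So $F=-S_kc_k$ for some matrix $S_k$. Multiplying on the right by $\Omega c_{k+1}^tR_k^t$ gives $S_k=R_{k-1}^tc_{k-1}\Omega c_{k+1}^tR_k^t$. Therefore $S_k-S_k^t=F\Omega F^t=0$.
\end{proof}

From now on $n=2$. Identify $(p,q)\in\R^4$ with $p+iq\in\mathbb C^2$, so that $\Omega$ is multiplication by $i$. A \emph{word} is a finite sequence of moves of two kinds, acting on a vector $y\in\mathbb C^2$.
\begin{itemize}
\item A \emph{jump} applies a real symplectic matrix that does not depend on $E$.
\item A \emph{rotation} $(H,T)$, with $H\ge0$ Hermitian, applies $e^{iEtH}$ for $0\le t\le T$. By time $t$ it adds $t\,y^*Hy$ to the squared norm of the solution.
\end{itemize}

Any word can be appended, with arbitrary precision, to a finite sequence $c_0,\dots,c_N$ as in Lemma~\ref{lem:realize}. To do so, put $y=Ba_k$, where $B$ is the product of the jumps made so far. A jump changes $B$ and adds no site. For a rotation with $H>0$, write $H=h^*h$ with $hh^*$ diagonal, and append $\ell$ times the two matrices
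\[
a\mapsto\sqrt{T/\ell}\,\re(hBa),\qquad a\mapsto\sqrt{T/\ell}\,\im(hBa).
\]
They satisfy $c_k\Omega c_k^t=0$ and $c_{k+1}\Omega c_k^t=\pm(T/\ell)hh^*$. At the junction with $c_N$ we need $\re(hW)$ to be invertible, where $W=B\Omega c_N^t$. The columns of $W$ span a Lagrangian plane, so $W$ is invertible as a complex $2\times2$ matrix. Thus $\det\re(e^{i\phi}hW)$ is a nonzero trigonometric polynomial in $\phi$, and it suffices to multiply $h$ by a suitable phase.

Each pair of sites acts on $y$ as $1+iETH/\ell+O(\ell^{-2})$, and adds $(T/\ell)\,y^*Hy+O(\ell^{-2})|y|^2$ to $\|x\|_L^2$. A singular $H$ is first replaced by $H+\eta$ with $\eta>0$ small. In this way the transfer matrix of the word and all intermediate forms $G_L$ are reproduced as accurately as we wish, uniformly for $E$ in a compact set. We call this \emph{discretization}. A discretized rotation $(1,T)$ contributes at least $T$ to $\sum\|R_k\|^{-1}$.

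The next lemma uses the splitting method of Oswald and Shingel \cite{OS}.

\begin{lemma}\label{lem:align}
Let $I$ be a compact interval, let $g:I\to SU(2)$ be smooth, and let $p>0$. For all large $\tau$ there is a word of total duration in $[\tau/2,\tau]$, made of unitary jumps and of rotations with $1\le H\le3$, whose transfer matrix is within $\tau^{-p}$ of $e^{i\tau E}g(E)$ on $I$.
\end{lemma}

\begin{proof}
Call \emph{elementary} a function $X(E)=e^{i\lambda EP}X_0e^{-i\lambda EP}$, where $X_0\in\mathfrak{su}(2)$, $\lambda\ge0$ and $\pm P$ is a Pauli matrix. For real $s$, consider the word made of the rotation $(2-P,\lambda)$, the jump $e^{sX_0}$ and the rotation $(2+P,\lambda)$. It has duration $2\lambda$ and transfer matrix $e^{4i\lambda E}e^{sX(E)}$.

Since $g$ is homotopic to a constant, it is a finite product of maps $\exp F(E)$ with $F:I\to\mathfrak{su}(2)$ smooth. Extend each $F$ to a smooth periodic function. Each of its Fourier modes is a sum of boundedly many elementary functions. Truncate the series at order $\ell=\lceil\tau^{1/4}\rceil$. The error is $O(\ell^{-q})$ for every $q$, and there remain $O(\ell)$ elementary terms with $\lambda=O(\ell)$ and bounded sum of norms.

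We use Suzuki's formulas \cite{Suz,Childs}. For each $q$ there is $K_q$ such that, for skew-Hermitian $X_1,\dots,X_r$, the matrix $\exp\sum X_i$ is within $K_q(\sum\|X_i\|)^{q+1}$ of a product of at most $K_qr$ factors $e^{sX_i}$. The real coefficients $s$ do not depend on the matrices. Apply this to $F/\ell$ and take the $\ell$-th power.

We obtain a word of duration $d=O(\ell^3)=o(\tau)$ with transfer matrix $e^{2idE}g(E)+O(\ell^{-q})$. Take $q>4p$ and append the rotation $(1,\tau-2d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Fix a sequence $1>\beta_1>\beta_2>\cdots$ converging to $\beta$, and put $I_j=[-j,j]$. Fix continuous functions $\varphi_j:\R\to[0,1]$, with $\varphi_j$ supported in $I_j$. We choose them so that each compactly supported piecewise linear function $\R\to[0,1]$ with rational vertices occurs infinitely often. Let $p_\eps$ be the Poisson kernel. Below, $G_L$ is taken on all of $\X$, and $K$ denotes constants depending only on $\beta$ and $\beta_1$.

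\medskip\noindent\emph{The induction hypothesis.}
At the beginning of stage $j$ we have $N_j$ sites, and the current vector is $y=Z_j(E)x$ with $Z_j$ symplectic and polynomial in $E$. Put
\[
P_j=Z_j^tZ_j,\qquad \Lambda_j=\max_{I_j}\|P_j\|,\qquad \rho_j=\tr\big((P_j|_\Pi)^{-1}\big),
\]
so that $\Lambda_j^{-1}\le P_j\le\Lambda_j$ on $I_j$. We require a number $T_j\ge1$ with
\begin{equation}\label{eq:ind}
\begin{gathered}
\tfrac12T_jP_j\le G_{N_j}\le2T_jP_j\ \text{ on }I_j,\qquad T_j^{\beta_j-\beta}\ge\Lambda_j^2,\\
\|\varphi_j-p_{1/T_j}*\varphi_j\|_\infty\le1/j .
\end{gathered}
\end{equation}
All of this holds if the construction so far ends with a sufficiently long and finely discretized rotation $(1,T_j)$. Indeed, such a rotation leaves $P_j$ unchanged and adds $T_jP_j$ to $G_L$. We start with $c_0,c_1$ followed by such a rotation.

We have $P_j^\vee=P_j$ and $2D_{N_j}^2\le16T_j^2$. For any continuation satisfying Assumption~\ref{ass}, Theorem~\ref{thm:JL} with $C=\X$ and $\eps=1/T_j$ gives $P_j/36\le V_\eps\le36P_j$. Hence
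\begin{equation}\label{eq:density}
\rho_j/36\le\tr\im M(E+i/T_j)\le36\rho_j\qquad\text{on }I_j .
\end{equation}

\medskip\noindent\emph{Stage $j$.}
Write $b=\beta_j$. Consider the Dirichlet data
\[
a(E)=(P_j|_\Pi)^{-1/2}(\cos rE,\sin rE)\in\Pi .
\]
By the Riemann--Lebesgue lemma we can fix $r$ so large that
\begin{equation}\label{eq:a}
\int\varphi_j|a|^2\,dE\ge\frac13\int\varphi_j\rho_j\,dE .
\end{equation}
Since $Z_ja$ is a unit vector, there is a smooth $g:I_j\to SU(2)$ with $gZ_ja=(1,0)$. Take a large $\tau\ge\max(T_j,2^j)$, and put
\[
t_\nu=2^\nu\tau^{1/b},\qquad s_\nu=t_\nu^{(b-1)/2},\qquad s=s_0,\qquad e_\nu^\pm=\big(\pm s_\nu,\sqrt{1-s_\nu^2}\big).
\]
We may assume that $s^2=\tau^{1-1/b}\le1/2$. Choose $m$ with $t_m^{b-\beta}\ge\Lambda_j^2s^{-4}$. The word of stage $j$ has four parts:
\begin{enumerate}
\item the word of Lemma~\ref{lem:align} for $g$ and $\tau$, with error at most $s^2$;
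\item for $\nu=0,\dots,m$, two rotations of duration $t_\nu$, in which $H$ is the orthogonal projection onto $\mathbb Ce_\nu^+$ and then onto $\mathbb Ce_\nu^-$;
\item the barrier, which is the jump $(y_1,y_2)\mapsto(s\re y_1+is^{-1}\im y_1,\ y_2)$;
\item a long rotation $(1,T_{j+1})$.
\end{enumerate}
The parameters are chosen in the order $r,\tau,m,T_{j+1}$. The word is then discretized so finely that \eqref{eq:ind} holds for $j+1$ and the estimates below change by at most a factor $2$. Since $\sum T_j=\infty$, the resulting matrix $J$ satisfies Assumption~\ref{ass}.

\medskip\noindent\emph{Growth of solutions.}
Let $E\in I_j$. Regard $G_L$ as a form in the variable $Z_jx$, and let $\lambda_-\le\lambda_+$ be its extreme eigenvalues. The eigenvalues in the variable $x$ differ from these by a factor at most $\Lambda_j$. We claim that throughout the stage
\begin{equation}\label{eq:claim}
(\Lambda_j\lambda_+)^\beta\le K\lambda_-/\Lambda_j .
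\end{equation}
Every real $E$ lies in $I_j$ for large $j$, so this gives \eqref{eq:beta} at every energy.

Parts 1 and 2 are unitary. At time $t$ of part 1 we have $T_j/2+t\le\lambda_-\le\lambda_+\le2T_j+3t$. At its end, $\tau/2\le\lambda_-\le\lambda_+\le5\tau$.

In the $\nu$-th pair of rotations of part 2, let $y$ be the initial vector and $y'$ the vector after the first rotation. Put $\gamma=|\langle e_\nu^+,y\rangle|$ and $\gamma'=|\langle e_\nu^-,y'\rangle|$. Since $|y'-y|\le2\gamma$,
\[
2s_\nu^2|y|^2\le|\langle e_\nu^+,y\rangle|^2+|\langle e_\nu^-,y\rangle|^2\le\gamma^2+(\gamma'+2\gamma)^2\le6(\gamma^2+\gamma'^2).
\]
So this pair adds $t_\nu(\gamma^2+\gamma'^2)\ge t_\nu^b|y|^2/3$ to the squared norm. During the $\nu$-th pair we therefore have $\lambda_-\ge t_\nu^b/6$, by the previous pair or, for $\nu=0$, by part 1. We also have $\lambda_+\le9t_\nu$. Thus $\lambda_+^b\le K\lambda_-$ in parts 1 and 2. Together with $\lambda_+^{b-\beta}\ge(T_j/2)^{b-\beta}\ge\Lambda_j^2/2$, this gives \eqref{eq:claim}.

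The barrier changes $|y|^2$ by a factor between $s^2$ and $s^{-2}$. At time $t$ of part 4, with $t_*=\max(t,t_m)$, we get
\[
\lambda_-\ge s^2t_*^b/3,\qquad\lambda_+\le10s^{-2}t_* .
\]
Now \eqref{eq:claim} follows from the choice of $m$.

\medskip\noindent\emph{Resonances.}
Follow the solution with data $a(E)$, for $E\in I_j$. After part 1 it is at $(e^{i\tau E},0)+O(s^2)$. Acting on a unit vector, a rotation of the $\nu$-th pair increases $|y_2|$ by at most $2s_\nu$, and changes $y_1$ by at most $2s_\nu(s_\nu+|y_2|)$. Since $\sum s_\nu\le Ks$, at the end of part 2
\[
|y_2|\le Ks,\qquad|y_1-e^{i\tau E}|\le Ks^2 ,
\]
however large $m$ is. On the set
\[
A_j=\{E\in I_j:|\sin\tau E|\le s^2\}
\]
we thus have $|y|^2\le Ks^2$ after the barrier. This means that
\begin{equation}\label{eq:res}
\rho_{j+1}\ge\frac{|a|^2}{Ks^2}\qquad\text{on }A_j .
\end{equation}

Let $\chi(E)=\max(0,1-s^{-2}|\sin\tau E|)$. It has period $\pi/\tau$ and mean at least $s^2/\pi$. The continuous function $\varphi_j|a|^2$ does not depend on $\tau$, so we can take $\tau$ so large that $\int\chi\varphi_j|a|^2\,dE\ge\frac{s^2}4\int\varphi_j|a|^2\,dE$. By \eqref{eq:a} and \eqref{eq:res},
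\begin{equation}\label{eq:gain}
\int\varphi_j\rho_j\,dE\le K\int\chi\varphi_j\rho_{j+1}\,dE .
\end{equation}
We take $T_{j+1}$ so large that also $\|\chi\varphi_j-p_{1/T_{j+1}}*(\chi\varphi_j)\|_\infty\le1/j$. Recall that $\mu(\R)=2$ and
\[
\int p_\eps*\varphi\,d\mu=\frac1\pi\int\varphi(E)\tr\im M(E+i\eps)\,dE .
\]
Applying \eqref{eq:density} for $j$ and for $j+1$ to the two sides of \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:mass}
\int\varphi_j\,d\mu\le K\int_{A_j}\varphi_j\,d\mu+\frac Kj .
\end{equation}

\medskip\noindent\emph{The dimension.}
Let $A=\limsup A_j$. Fix one of the piecewise linear functions $\varphi$, and let $j\to\infty$ along the indices with $\varphi_j=\varphi$. The reverse Fatou lemma and \eqref{eq:mass} give $\int\varphi\,d\mu\le K\int_A\varphi\,d\mu$. As $\varphi$ is arbitrary, $\mu\le K\mu|_A$. Hence $\mu$ is carried by $A$.

Write $\tau_j$ for the value of $\tau$ at stage $j$. The set $A_j$ is covered by $Kj\tau_j$ intervals of length at most $\pi s^2/\tau_j=\pi\tau_j^{-1/\beta_j}$. Since $\tau_j\ge2^j$ and $\beta_j\to\beta$,
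\[
\sum_jj\,\tau_j^{1-\alpha/\beta_j}<\infty\qquad\text{for every }\alpha>\beta .
\]
So $A$ has Hausdorff dimension at most $\beta$. By Theorem~\ref{thm:dim}, $\mu$ is $\beta$-continuous, and the dimension is exactly $\beta$.\qed

\end{document}
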